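\documentclass[aps,pra,reprint,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsthm,mathtools,thmtools,thm-restate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\adj}{adj}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mco}{\mathcal{O}}
\newcommand{\mch}{\mathcal{H}}
\newcommand{\mcp}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_b}

\begin{document}

\title{Slater determinant overlaps from fermionic shadows\\
at a sample cost independent of system size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many particle-preserving fermionic shadows of an unknown $\eta$-particle, $n$-mode state are needed to estimate its overlap with an arbitrary Slater determinant to additive error $\varepsilon$. West, Cerezo and Larocca proved that the usual inverse-channel estimator has worst-case variance $\mco(\eta\log\eta)$, and that this is sharp for that estimator. We show that the same measurement data support much better estimators. We construct an unbiased one with variance $\mco(\sqrt\eta)$, and one with bias at most $\varepsilon$ and variance $\mco(\log(1/\varepsilon))$, a bound involving neither $n$ nor $\eta$. We also prove a matching lower bound against all post-processing, so that the sample complexity is $\Theta(\varepsilon^{-2}\min\{\sqrt\eta,\log(1/\varepsilon)\})$ for every $\eta\le n/2$. The classical cost per shadow remains $\mco(n\eta^2)$. Our estimators are sums of ratios of linear functionals of a random characteristic polynomial, and their moments are controlled by a finite family of orthogonal polynomials.
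\end{abstract}

\maketitle

\section{Introduction}

Classical shadows~\cite{huang} allow one to measure a quantum state first and to decide afterwards which of its properties to estimate. For a fermionic state $\rho$, a basic family of properties is given by the overlaps $\langle\phi|\rho|\phi\rangle$ with Slater determinants $|\phi\rangle$. Global Clifford shadows estimate these with constant variance, but the known post-processing takes exponential time~\cite{huggins,wan}. This has motivated measurements adapted to fermions, namely random matchgates~\cite{zhaorubin,wan} and random particle-preserving orbital rotations~\cite{low}.

For $\eta$ particles in $n$ modes, matchgate shadows give worst-case variance $\mco(\sqrt n\log n)$~\cite{wan}. For particle-preserving shadows, Low~\cite{low} obtained constant variance on average over the target. West, Cerezo and Larocca~\cite{west} then proved the worst-case bound $(\eta+1)H_{\eta+1}$, with $H_m$ the $m$th harmonic number, and showed that Low's estimator does have variance of order $\eta\log\eta$ on some states. Subsequent work has turned to the complex amplitudes $\langle\phi|\psi\rangle$ of a pure state that can be prepared in superposition with a reference. For that task the known variances are $\mco(\eta)$ with ancillary modes~\cite{zhaogoings}, $\mco(\eta\log\eta)$ without them~\cite{nappi}, and constant on average with a fixed qubit measurement~\cite{fitzpatrick}. All the worst-case bounds in this paragraph grow polynomially with the size of the system.

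Here we keep the measurement of Refs.~\cite{low,west} and change only the post-processing. Our first result is an unbiased overlap estimator with worst-case variance $\mco(\sqrt\eta)$. This improves on the bound of Ref.~\cite{west} more than quadratically, and it also improves on the matchgate bound at every filling (see Table~\ref{tab}).

Secondly, we remove the dependence on system size altogether. If a bias $\varepsilon$ is tolerated, the variance can be reduced to $\mco(\log(1/\varepsilon))$. At fixed accuracy and confidence, a constant number of shadows is therefore enough for any state and any Slater determinant.

Finally, we show that both results are optimal for this measurement. Every unbiased estimator has worst-case variance $\Omega(\sqrt\eta)$, and every procedure, biased or not, needs $\Omega(\varepsilon^{-2}\min\{\sqrt\eta,\log(1/\varepsilon)\})$ shadows.

\begin{table}[b]
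\begin{tabular}{|c|c|c|}
\hline
Reference & $\varepsilon^2\times$ samples & Case\\ \hline
Ref.~\cite{low} & $\mco(1)$ & Average\\ \hline
Ref.~\cite{wan} & $\mco(\sqrt n\log n)$ & Worst\\ \hline
Ref.~\cite{west} & $\mco(\eta\log\eta)$ & Worst\\ \hline
This work (unbiased) & $\mco(\sqrt\eta)$ & Worst\\ \hline
This work & $\Theta(\min\{\sqrt\eta,\log(1/\varepsilon)\})$ & Worst\\ \hline
\end{tabular}
\caption{Cost of estimating $\langle\phi|\rho|\phi\rangle$ to error $\varepsilon$ at fixed confidence, for $\eta\le n/2$. The second row uses matchgate shadows. All other rows use the same particle-preserving measurement.}
\label{tab}
\end{table}

\section{Preliminaries}

Let $\mch_\eta=\bigwedge^\eta\mathbb C^n$ and $U_\eta(u)=\bigwedge^\eta u$. We assume $1\le\eta\le n/2$ throughout; for larger $\eta$ one exchanges particles and holes. A \emph{shadow} of a state $\rho$ on $\mch_\eta$ is a pair $(u,Z)$, where $u\in U(n)$ is Haar random and the $\eta$-element set $Z\subset[n]$ is the result of measuring the occupations of $U_\eta(u)\rho U_\eta(u)^\dagger$. An \emph{estimator} is a real function $f(u,Z)$. Writing $|V\rangle=U_\eta(u)^\dagger|Z\rangle$, its mean is
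\begin{equation}\label{eq:born}
\E_\rho f=\int_{U(n)}\sum_Z\langle V|\rho|V\rangle f(u,Z)\dd u .
\end{equation}
We put $\|f\|_*=\sup_\rho(\E_\rho f^2)^{1/2}$. This obeys the triangle inequality, and $\Var_\rho f\le\|f\|_*^2$ for all $\rho$.

Fix a target Slater determinant $|\phi\rangle$, whose orthonormal orbitals are the columns of an $n\times\eta$ matrix $\Phi$, and let $\Pi_\phi=|\phi\rangle\langle\phi|$. We call $f$ \emph{unbiased} if $\E_\rho f=\Tr[\rho\Pi_\phi]$ for every $\rho$. The inverse-channel estimator of Refs.~\cite{low,west} is the only unbiased estimator of the form $\langle V|B|V\rangle$ with $B$ a fixed operator. The measurement is overcomplete, however, so there are many unbiased estimators of other forms. This freedom, usually described as a choice of dual frame, is well known~\cite{dariano,innocenti,fischer,malmi,caprotti}.

As in Ref.~\cite{west}, we grade $\mch_\eta$ by distance from the target. Let $\hat S$ count the particles outside the column space of $\Phi$, and let $P_s$ project onto its eigenspace with eigenvalue $s$, the $s$th \emph{shell}. Then $P_0=\Pi_\phi$. We write
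\begin{equation}
N_s=\Tr P_s=\binom\eta s\binom{n-\eta}s,\quad N(y)=\sum_{s=0}^\eta N_sy^s,
\end{equation}
and we let $\E_s$ denote the mean in the state $P_s/N_s$.

Our estimators see a shadow only through the eigenvalues $x_1,\dots,x_\eta$ of $A^\dagger A$, where $A=u_{Z,:}\Phi$ and $u_{Z,:}$ consists of the rows of $u$ labelled by $Z$. Almost surely $0<x_i<1$, and we define
\begin{equation}
r_i=\frac{x_i}{1-x_i},\qquad \chi(z)=\prod_{i=1}^\eta(r_i-z).
\end{equation}
The random polynomial $\chi$ lies in the space $\mcp$ of real polynomials of degree at most $\eta$. For each $b>0$ we equip $\mcp$ with the inner product
\begin{equation}
\ip pg=\int_0^\infty\frac{p(z)g(z)}{z+b}\,W(z)\dd z,
\end{equation}
where $W(z)=(1+z)^{-n-1}$. We also set $R(z)=N(-z)$, $I(b)=\ip RR$ and $\lambda=\eta(n-\eta)$. Logarithms are natural unless a base is shown.

\section{Results}

Our first result is the following.

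\begin{restatable}{thm}{thmunbiased}\label{thm:unbiased}
For every Slater determinant $|\phi\rangle\in\mch_\eta$ there is an explicit unbiased estimator $F$ of $\Tr[\rho\Pi_\phi]$ such that, for all states $\rho$ on $\mch_\eta$,
\[
\Var_\rho F\le\E_\rho F^2\le256\sqrt\eta .
\]
\end{restatable}

The complete proof occupies Appendices~\ref{app:upper} and~\ref{app:I}. We outline it here.

\begin{proof}[Proof of Theorem~\ref{thm:unbiased} (sketch)]
For $b>0$ and $p\in\mcp$ consider
\begin{equation}\label{eq:f}
f_{b,p}=\frac{\ip p\chi}{\ip R\chi}.
\end{equation}
The mean of $f_{b,p}$ does not depend on $b$: we find that $N_s\,\E_sf_{b,p}$ is the coefficient of $y^s$ in $p(-y)$. In particular, $f_{b,1}$ is unbiased for every $b$. The choice $b=1$ gives the inverse-channel estimator, whereas we will take $b\le1/n$.

The second moments of $f_{b,p}$ on the shells have a generating function that is a nonnegative combination of real-rooted polynomials. Log-concavity of their coefficients lets us extract each shell at the price of a factor of two. When $p(0)=0$ the result is
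\begin{equation}\label{eq:sketch}
\|f_{b,p}\|_*^2\le\frac2{I(b)}\max\Big\{\int_0^\infty\!\frac{p^2W}{b},\int_0^\infty\!\frac{p^2W}{z}\Big\}.
\end{equation}
A Wronskian identity gives $1/I(b)\le2\sqrt{\lambda b}+4$ for $b\le1/n$, and this is where the square root enters.

To avoid losing a logarithm we use several values of $b$ at once. Let $K_J$ be the reproducing kernel at the origin for the weight $W$ and degrees below $J$, normalised so that $K_J(0)=1$. We telescope
\[
1=(K_1-K_{16})+(K_{16}-K_{256})+\cdots,
\]
stopping at the last power of $16$ not exceeding $\eta$. To the term beginning with $K_J$ we assign $b=1/(J(n+1-J))$. Both integrals in Eq.~\eqref{eq:sketch} are then at most $4$, so this term contributes $\mco((\eta/J)^{1/4})$ to $\|F\|_*$. The contributions form a geometric series with sum $\mco(\eta^{1/4})$.
\end{proof}

We have not optimised the constant. At moderate $\eta$ a better bound comes from the single term $f_{b,1}$ with $b=1/(nH_\eta)$, which is unbiased and satisfies
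\begin{equation}\label{eq:single}
\|f_{b,1}\|_*^2\le2\Big(1+\sqrt{2\sqrt{\eta H_\eta}+4H_\eta}\,\Big)^2 .
\end{equation}
At $\eta=100$ this is below $168$, while $(\eta+1)H_{\eta+1}>524$.

The expensive terms of the telescoping sum are the first ones. Starting the sum at $K_J$ lowers the second moment to $\mco(\sqrt{\eta/J})$ and introduces a bias, which we know exactly. Extrapolating in $J$ cancels most of this bias, and gives the following.

\begin{restatable}{thm}{thmbiased}\label{thm:biased}
For every Slater determinant $|\phi\rangle\in\mch_\eta$ and every integer $m\ge1$ there is an explicit estimator $F^{(m)}$ such that, for all states $\rho$ on $\mch_\eta$,
\[
\big|\E_\rho F^{(m)}-\Tr[\rho\Pi_\phi]\big|\le4^{-m},\quad
\|F^{(m)}\|_*\le116\sqrt m .
\]
\end{restatable}

The tightness theorem of Ref.~\cite{west} concerns one particular estimator, so it does not conflict with these bounds. Our next result applies to every use of the data.

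\begin{restatable}{thm}{thmlower}\label{thm:lower}
Fix a Slater determinant $|\phi\rangle\in\mch_\eta$.

(i) Every unbiased estimator of $\Tr[\rho\Pi_\phi]$ has variance at least $\sqrt\eta/1300$ in some state.

(ii) Let $0<\varepsilon\le1/400$ and $0<\delta\le1/8$. Suppose that, for every $\rho$, a procedure given $T$ independent shadows outputs $\Tr[\rho\Pi_\phi]$ to within $\varepsilon$ with probability at least $1-\delta$. Then, for an absolute constant $c>0$,
\[
T\ge c\,\varepsilon^{-2}\min\{\sqrt\eta,\log(1/\varepsilon)\}\log(1/\delta).
\]
\end{restatable}

Together these theorems determine the sample complexity.

\begin{cor}
For $\varepsilon\le1/400$ and $\delta\le1/8$, the number of shadows necessary and sufficient to estimate a Slater determinant overlap to within $\varepsilon$, with failure probability at most $\delta$, is
\begin{equation}
\Theta\!\left(\frac{\min\{\sqrt\eta,\log(1/\varepsilon)\}}{\varepsilon^2}\log\frac1\delta\right),
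\end{equation}
with absolute implied constants. For $M$ targets, the upper bound holds with $\log(M/\delta)$ in place of $\log(1/\delta)$.
\end{cor}

\begin{proof}
The median of means estimates the mean of a variable of variance $\sigma^2\ge1$ to within $\varepsilon/2$, with failure probability $\delta/M$, from $\mco(\sigma^2\varepsilon^{-2}\log(M/\delta))$ samples, and a smaller variance needs no more~\cite{huang}. Apply this to $F$, or to $F^{(m)}$ with $m=\lceil\log_4(2/\varepsilon)\rceil$, and take a union bound over the targets. The lower bound is Theorem~\ref{thm:lower}(ii).
\end{proof}

Lastly, the cost of processing a shadow is of the same order as in Ref.~\cite{west}.

\begin{restatable}{thm}{thmcost}\label{thm:cost}
After a precomputation of $\mathrm{poly}(n)$ operations that depends only on $n$, $\eta$ and $m$, the estimators $F$ and $F^{(m)}$ can be evaluated on any shadow and target in $\mco(n\eta^2)$ arithmetic operations.
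\end{restatable}

\section{Discussion}

For Slater determinant overlaps, inverting the measurement channel discards much of the information in a particle-preserving shadow. Its variance is polynomially larger than the best unbiased one, and at fixed accuracy no growth with $\eta$ is needed at all. Since only the post-processing changes, the new estimators can be applied to Haar-random data that have already been collected.

Several ingredients of the argument come from earlier work. The shell decomposition, its generating function and the passage to a Jacobi ensemble through Andr\'eief's identity are taken from Ref.~\cite{west}. The unbiased estimator of least variance at one \emph{known} state was found by D'Ariano and Perinotti~\cite{dariano} (see also Ref.~\cite{innocenti}), and $f_{b,1}$ is that estimator for the state proportional to $b^{\hat S}$. Optimisation of shadow post-processing is studied in Refs.~\cite{fischer,malmi,caprotti}, and deliberate bias in Ref.~\cite{cai}. Averages of products and ratios of characteristic polynomials are a standard part of random matrix theory~\cite{baik}. Our telescoping sum is in the spirit of multilevel Monte Carlo~\cite{giles}, and well-conditioned extrapolation with Chebyshev-like nodes appears, for example, in Ref.~\cite{lkw}. What is new here is the control of the estimators~\eqref{eq:f} on \emph{all} states, their combination across scales, and the resulting optimal rates.

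The results have three limitations. First, our estimators are rational functions of $u$ and $\bar u$, and the proofs use the full Haar measure. Haar-random rotations can be implemented in linear depth in second quantization, but the shallow design-based circuits discussed in Ref.~\cite{west} do not automatically inherit our guarantees. Second, we estimate $\langle\phi|\rho|\phi\rangle$, and make no claim about the phase-sensitive amplitudes of Refs.~\cite{zhaogoings,nappi,fitzpatrick}. Third, Theorem~\ref{thm:lower} is a statement about this measurement, and does not restrict other ones. It would be interesting to know whether a similar change of post-processing makes matchgate shadows size-independent for overlaps with general Gaussian states.

\begin{thebibliography}{99}
\bibitem{huang} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
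\bibitem{huggins} W. J. Huggins, B. A. O'Gorman, N. C. Rubin, D. R. Reichman, R. Babbush, and J. Lee, Unbiasing fermionic quantum Monte Carlo with a quantum computer, Nature \textbf{603}, 416 (2022).
\bibitem{wan} K. Wan, W. J. Huggins, J. Lee, and R. Babbush, Matchgate shadows for fermionic quantum simulation, Commun. Math. Phys. \textbf{404}, 629 (2023).
\bibitem{zhaorubin} A. Zhao, N. C. Rubin, and A. Miyake, Fermionic partial tomography via classical shadows, Phys. Rev. Lett. \textbf{127}, 110504 (2021).
\bibitem{low} G. H. Low, Classical shadows of fermions with particle number symmetry, arXiv:2208.08964.
\bibitem{west} M. West, M. Cerezo, and M. Larocca, Particle-preserving fermionic shadows with mode-independent sample complexity, arXiv:2606.27254.
\bibitem{zhaogoings} L. Zhao, J. Goings, E. Epifanovsky, and M. Roetteler, Orbital-rotation shadow tomography reduces the classical cost of quantum-classical auxiliary-field quantum Monte Carlo, arXiv:2610.03103.
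\bibitem{nappi} F. Nappi, M. Arienzo, D. C. Malaspina, M. Kiser, M. Kliesch, and F. \v{S}imkovic IV, Scaling up quantum-classical Monte Carlo with symmetry-adapted randomized measurements, arXiv:2612.37819.
\bibitem{fitzpatrick} A. Fitzpatrick, G. Adesso, A. Miller, and G. Garc\'ia-P\'erez, Optimal fermionic overlap estimation without classical shadows, arXiv:2612.51129.
\bibitem{dariano} G. M. D'Ariano and P. Perinotti, Optimal data processing for quantum measurements, Phys. Rev. Lett. \textbf{98}, 020403 (2007).
\bibitem{innocenti} L. Innocenti \emph{et al.}, Shadow tomography on general measurement frames, arXiv:2301.13229.
\bibitem{fischer} L. E. Fischer, T. Dao, I. Tavernelli, and F. Tacchino, Dual frame optimization for informationally complete quantum measurements, arXiv:2401.18071.
\bibitem{malmi} J. Malmi, K. Korhonen, D. Cavalcanti, and G. Garc\'ia-P\'erez, Enhanced observable estimation through classical optimization of informationally over-complete measurement data -- beyond classical shadows, arXiv:2401.18049.
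\bibitem{caprotti} A. Caprotti, J. Morris, and B. Daki\'c, Post-processing optimization and optimal bounds for non-adaptive shadow tomography, arXiv:2601.16266.
\bibitem{cai} Z. Cai, A. Chapman, H. Jnane, and B. Koczor, Biased estimator channels for classical shadows, arXiv:2402.09511.
\bibitem{baik} J. Baik, P. Deift, and E. Strahov, Products and ratios of characteristic polynomials of random Hermitian matrices, J. Math. Phys. \textbf{44}, 3657 (2003).
\bibitem{giles} M. B. Giles, Multilevel Monte Carlo path simulation, Oper. Res. \textbf{56}, 607 (2008).
\bibitem{lkw} G. H. Low, V. Kliuchnikov, and N. Wiebe, Well-conditioned multiproduct Hamiltonian simulation, arXiv:1907.11679.
\bibitem{collins} B. Collins, Product of random projections, Jacobi ensembles and universality problems arising from free probability, Probab. Theory Relat. Fields \textbf{133}, 315 (2005).
\bibitem{romanovski} V. Romanovski, Sur quelques classes nouvelles de polyn\^omes orthogonaux, C. R. Acad. Sci. Paris \textbf{188}, 1023 (1929).
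\bibitem{chapman} D. G. Chapman and H. Robbins, Minimum variance estimation without regularity assumptions, Ann. Math. Statist. \textbf{22}, 581 (1951).
\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation} (Springer, 2009), Chap.~2.
\end{thebibliography}

\clearpage
\onecolumngrid
\appendix

\section{Constructing the estimators}\label{app:upper}

This appendix proves Theorems~\ref{thm:unbiased}, \ref{thm:biased} and~\ref{thm:cost}, apart from one estimate on $I(b)$ that is deferred to Appendix~\ref{app:I}. Integrals without limits run over $(0,\infty)$ in each variable. We write $\Delta(r)=\prod_{i<j}(r_j-r_i)$, and $[y^s]$ extracts the coefficient of $y^s$. The first lemma restates the reduction of Ref.~\cite{west} in the variables $r_i$.

\begin{lem}\label{lem:law}
For every real $y$ we have $\langle V|y^{\hat S}|V\rangle=\chi(-y)/\chi(-1)$, where $y^{\hat S}=\sum_sy^sP_s$. If $f$ is a bounded symmetric function of $r_1,\dots,r_\eta$, then
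\begin{equation}\label{eq:law}
\E_\rho f=\sum_{s=0}^\eta\Tr[\rho P_s]\,\E_sf,\qquad
\sum_{s=0}^\eta N_sy^s\,\E_sf=c_{n,\eta}\int f(r)\,\chi(-y)\,\Delta(r)^2\prod_iW(r_i)\dd r_i ,
\end{equation}
where $c_{n,\eta}>0$ depends only on $n$ and $\eta$.
\end{lem}

\begin{proof}
The operator $y^{\hat S}$ is the $\eta$th exterior power of $\Phi\Phi^\dagger+y(1-\Phi\Phi^\dagger)$, and $|V\rangle$ is the wedge product of the columns of $(u_{Z,:})^\dagger$. Hence
\[
\langle V|y^{\hat S}|V\rangle=\det\big(AA^\dagger+y(1-AA^\dagger)\big)=\prod_i\big(x_i+y(1-x_i)\big)=\prod_i\frac{r_i+y}{r_i+1}.
\]

Let $G_\phi\cong U(\eta)\times U(n-\eta)$ be the stabiliser of the column space of $\Phi$. Replacing $u$ by $uv$ with $v\in G_\phi$ preserves both the Haar measure and the $x_i$. So $\E_\rho f$ is unchanged when $\rho$ is averaged over $G_\phi$. The shells are the irreducible $G_\phi$-modules $\bigwedge^{\eta-s}\mathbb C^\eta\otimes\bigwedge^s\mathbb C^{n-\eta}$. They are pairwise inequivalent, because the scalar $e^{i\theta}\in U(n-\eta)$ acts on the $s$th one as $e^{is\theta}$. By Schur's lemma the averaged state is $\sum_s\Tr[\rho P_s]P_s/N_s$, which gives the first identity in Eq.~\eqref{eq:law}.

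For fixed $Z$ and Haar-random $u$, the matrix $A$ is distributed as an $\eta\times\eta$ corner of a Haar unitary. For $n\ge2\eta$, its squared singular values have joint density proportional to $\Delta(x)^2\prod_i(1-x_i)^{n-2\eta}$ on $[0,1]^\eta$~\cite{collins}. Under $x_i=r_i/(1+r_i)$ we have $\Delta(x)^2=\Delta(r)^2\prod_i(1+r_i)^{2-2\eta}$ and $\mathrm dx_i=(1+r_i)^{-2}\mathrm dr_i$, so the density of $r$ is proportional to $\Delta(r)^2\prod_i(1+r_i)^{-n}$. Inserting $y^{\hat S}$ for $\rho$ in Eq.~\eqref{eq:born} gives the second identity.
\end{proof}

The weight $W$ has only finitely many moments. Its orthogonal polynomials are the Romanovski--Jacobi polynomials~\cite{romanovski}
\[
R_j(z)={}_2F_1(-j,j-n;1;-z)=\sum_{s}\binom js\binom{n-j}s(-z)^s,\qquad0\le j\le\eta .
\]
Thus $R_j(0)=1$ and $R_\eta=R$. For $1\le J\le\eta$ define
\[
\Lambda_J=\sum_{j<J}(n-2j)=J(n+1-J),\qquad
K_J=\frac1{\Lambda_J}\sum_{j<J}(n-2j)R_j,\qquad D_J=R_{J-1}-R_J .
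\]
The numbers $\Lambda_J$ increase from $\Lambda_1=n$, and we have $K_1=1$ and $K_J(0)=1$. We also put $Q(b)=\ip R1$.

\begin{lem}\label{lem:poly}
The following hold for $b>0$ and $1\le J,J'\le\eta$.
\begin{enumerate}
\item[(a)] $\int R_jgW=0$ when $\deg g<j\le\eta$, and $\int K_JgW=g(0)/\Lambda_J$ when $\deg g<J$.
\item[(b)] $Q(b)=\int z^\eta(1+z)^{\eta-n-1}(z+b)^{-\eta-1}\dd z>0$, and $\ip Rg=Q(b)g(-b)$ for all $g\in\mcp$. In particular $I(b)=N(b)Q(b)$.
\item[(c)] $[y^s]K_J(-y)=\frac1{s+1}\binom{J-1}s\binom{n-J}s$.
\item[(d)] $\int D_JD_{J'}W/z=\delta_{JJ'}(n+1-2J)/\Lambda_J$, and $K_J-R=\sum_{i=1}^\eta\min\{1,\Lambda_i/\Lambda_J\}D_i$.
\end{enumerate}
\end{lem}

\begin{proof}
Euler's transformation gives $R_jW={}_2F_1(j+1,n+1-j;1;-z)=\frac1{j!}\partial_z^j[z^j(1+z)^{j-n-1}]$. Integrating by parts $j$ times,
\begin{equation}\label{eq:rodrigues}
\int R_jgW=\frac{(-1)^j}{j!}\int g^{(j)}(z)\,z^j(1+z)^{j-n-1}\dd z .
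\end{equation}
The boundary terms vanish if $g$ is a polynomial with $j+\deg g<n$, and also if $g=1/(z+b)$. This proves the orthogonality in (a). For $j<\eta$ it also gives $\int R_j^2W=\binom{n-j}jB(j+1,n-2j)=1/(n-2j)$, with $B$ the beta function. Therefore $\int K_JR_jW=1/\Lambda_J=R_j(0)/\Lambda_J$ for $j<J$, and (a) follows by linearity.

The formula for $Q$ is Eq.~\eqref{eq:rodrigues} with $g=1/(z+b)$. For $g\in\mcp$, the polynomial $(g(z)-g(-b))/(z+b)$ has degree below $\eta$ and is orthogonal to $R$. This proves (b).

Next we claim that
\begin{equation}\label{eq:cd}
D_J=(n+1-2J)\,zK_J .
\end{equation}
By (a), both $D_J/z$ and $K_J$ are polynomials of degree at most $J-1$ that are orthogonal, for the weight $zW$, to all polynomials of degree at most $J-2$. This weight has finite moments up to order $2J-2$, so the two are proportional. The constant is $D_J'(0)=J(n-J)-(J-1)(n-J+1)=n+1-2J$. Part (c) now follows from Eq.~\eqref{eq:cd} and
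\[
\binom J{s+1}\binom{n-J}{s+1}-\binom{J-1}{s+1}\binom{n-J+1}{s+1}=\frac{n+1-2J}{s+1}\binom{J-1}s\binom{n-J}s .
\]

For $J'\le J$, Eq.~\eqref{eq:cd} gives $\int D_JD_{J'}W/z=(n+1-2J)\int K_J(R_{J'-1}-R_{J'})W$. By (a), the last integral is $0$ if $J'<J$ and $1/\Lambda_J$ if $J'=J$. The expansion in (d) is obtained by substituting $R_j-R=\sum_{i>j}D_i$ in the definition of $K_J$.
\end{proof}

By Lemma~\ref{lem:poly}(b), the estimator~\eqref{eq:f} can be written as
\begin{equation}\label{eq:fexplicit}
f_{b,p}=\frac{\ip p\chi}{Q(b)\prod_i(r_i+b)}
=\sum_{t=0}^\eta\frac{\ip p{(-z)^t}}{Q(b)}\,\frac{e_{\eta-t}(r)}{\prod_i(r_i+b)},
\end{equation}
where $e_t$ is the $t$th elementary symmetric polynomial. It is bounded, since $b^te_{\eta-t}(r)\le\prod_i(r_i+b)$. It is also linear in $p$, and $f_{b,R}=1$. To compute its moments we use a standard consequence of Andr\'eief's identity (compare Refs.~\cite{baik,west}).

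\begin{lem}\label{lem:andreief}
Let $g_0,\dots,g_\eta$ be a basis of $\mcp$. Let $w$ be a positive weight with finite moments up to order $2\eta$, and let $H_{jl}=\int g_jg_lw$. For any linear functionals $L,L'$ on $\mcp$,
\[
\int L(\chi)L'(\chi)\,\Delta(r)^2\prod_iw(r_i)\dd r_i=\kappa\sum_{j,l}L(g_j)\,(\adj H)_{jl}\,L'(g_l),
\]
where $\adj$ is the adjugate and $\kappa>0$ depends only on the basis.
\end{lem}

\begin{proof}
The product $\chi(z)\Delta(r)$ is the Vandermonde determinant in $z,r_1,\dots,r_\eta$. Change from monomials to the $g_j$ and expand along the row of $z$. This gives $\chi(z)\Delta(r)=\gamma\sum_j(-1)^jg_j(z)\det[g_t(r_i)]_{t\ne j}$, with $\gamma\ne0$ depending only on the basis. Andr\'eief's identity states that
\[
\int\det[g_t(r_i)]_{t\ne j}\,\det[g_t(r_i)]_{t\ne l}\prod_iw(r_i)\dd r_i=\eta!\,\det[H_{tt'}]_{t\ne j,\,t'\ne l}.
\]
The lemma follows with $\kappa=\gamma^2\eta!$.
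\end{proof}

The next lemma is the central estimate.

\begin{lem}\label{lem:moments}
Let $b>0$ and $p\in\mcp$, and let $\rho_b=b^{\hat S}/N(b)$. Then
\begin{align}
\E_sf_{b,p}&=\frac{[y^s]\,p(-y)}{N_s},\label{eq:mean}\\
\E_{\rho_b}f_{b,p}^2&=\frac{\ip pp}{I(b)},\label{eq:isometry}\\
\|f_{b,p}\|_*&\le\sqrt2\,|p(0)|+\left(\frac2{I(b)}\max\left\{\int\frac{p^2W}b,\ \int\frac{(p-p(0)R)^2W}z\right\}\right)^{1/2}.\label{eq:second}
\end{align}
\end{lem}

We will apply Eq.~\eqref{eq:second} only when $\deg p<\eta$, in which case both integrals are finite.

\begin{proof}
\emph{The mean.} Insert Eq.~\eqref{eq:fexplicit} in Eq.~\eqref{eq:law}. Apply Lemma~\ref{lem:andreief} with $w=W/(z+b)$, a basis orthonormal for $\ip\cdot\cdot$, $L=\ip p\cdot$, and $L'$ the evaluation at $-y$. We obtain
\[
\sum_sN_sy^s\,\E_sf_{b,p}=\kappa'\sum_j\ip p{g_j}\,g_j(-y)=\kappa'p(-y),
\]
with $\kappa'$ independent of $p$ and $y$. For $p=R$ the left side is $N(y)=R(-y)$. Hence $\kappa'=1$, which proves Eq.~\eqref{eq:mean}.

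\emph{The generating function of second moments.} The forms $\int ghW/(z+b)^2$ and $\int zghW/(z+b)^2$ are finite and positive definite on $\mcp$, because $2\eta\le n$. Choose a basis $g_0,\dots,g_\eta$ in which the first is the identity and the second is diagonal, with entries $\xi_j>0$. For $y>0$, the weight
\[
w_y(z)=\frac{(z+y)W(z)}{(z+b)^2}
\]
then has Gram matrix $\mathrm{diag}(y+\xi_j)$. Lemmas~\ref{lem:law} and~\ref{lem:andreief} give
\begin{equation}\label{eq:G}
G_p(y):=\sum_sN_sy^s\,\E_sf_{b,p}^2=\kappa''\sum_{j=0}^\eta\ip p{g_j}^2\prod_{l\ne j}(y+\xi_l),
\end{equation}
with $\kappa''>0$ independent of $p$ and $y$. Since $f_{b,R}=1$, we have $G_R=N$. Define
\begin{equation}\label{eq:Psi}
\Psi_p(y)=\sum_j\frac{\ip p{g_j}^2}{y+\xi_j}=\max_{0\ne g\in\mcp}\frac{\ip pg^2}{\int g^2w_y}.
\end{equation}
Then $G_p(y)/N(y)=\Psi_p(y)/\Psi_R(y)$. At $y=b$ we have $\int g^2w_b=\ip gg$, and so $\Psi_p(b)=\ip pp$. This proves Eq.~\eqref{eq:isometry}.

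\emph{Extracting one shell.} Fix $0\le s\le\eta$. Write $\prod_{l=0}^\eta(y+\xi_l)=\sum_tC_ty^t$ and set $y_s=C_s/C_{s+1}>0$. For each $j$ write $\prod_{l\ne j}(y+\xi_l)=\sum_tc_{j,t}y^t$, with $c_{j,-1}=c_{j,\eta+1}=0$. Since $C_t=\xi_jc_{j,t}+c_{j,t-1}$,
\[
\frac{(\xi_j+y_s)\,c_{j,s}}{C_s}=\frac{\xi_jc_{j,s}}{\xi_jc_{j,s}+c_{j,s-1}}+\frac{c_{j,s}}{\xi_jc_{j,s+1}+c_{j,s}} .
\]
The right side is at most $2$. It is at least $1$ exactly when $c_{j,s}^2\ge c_{j,s-1}c_{j,s+1}$, and this holds by Newton's inequalities for a real-rooted polynomial. So for every $j$ the coefficient $c_{j,s}$ lies between $C_s/(y_s+\xi_j)$ and twice that number. Taking coefficients in Eq.~\eqref{eq:G},
\begin{equation}\label{eq:extract}
\E_sf_{b,p}^2=\frac{[y^s]G_p}{[y^s]G_R}=\frac{\sum_j\ip p{g_j}^2c_{j,s}}{\sum_j\ip R{g_j}^2c_{j,s}}\le2\,\frac{\Psi_p(y_s)}{\Psi_R(y_s)} .
\end{equation}

\emph{Bounding the ratio for all $y>0$.} The Cauchy--Schwarz inequality in Eq.~\eqref{eq:Psi} gives the first of the bounds
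\[
\Psi_p(y)\le\int\frac{p^2W}{z+y},\qquad\Psi_R(y)\ge\frac{I(b)}{\max\{1,y/b\}} .
\]
For the second, take $g=R$ and use $(z+y)/(z+b)\le\max\{1,y/b\}$. If $y\ge b$, these give $\Psi_p/\Psi_R\le\int p^2W/(bI(b))$. If $y\le b$, write $p=p(0)R+\tilde p$. Since $p\mapsto\Psi_p(y)^{1/2}$ is a norm,
\[
\left(\frac{\Psi_p(y)}{\Psi_R(y)}\right)^{1/2}\le|p(0)|+\left(\frac{\Psi_{\tilde p}(y)}{\Psi_R(y)}\right)^{1/2}\le|p(0)|+\left(\frac1{I(b)}\int\frac{\tilde p^2W}z\right)^{1/2}.
\]
By Lemma~\ref{lem:law}, $\|f_{b,p}\|_*^2=\max_s\E_sf_{b,p}^2$. Thus Eq.~\eqref{eq:extract} yields Eq.~\eqref{eq:second}.
\end{proof}

Equation~\eqref{eq:mean} shows that $f_{b,1}$ is unbiased for every $b$. By Lemma~\ref{lem:law} and Eq.~\eqref{eq:fexplicit}, $f_{1,1}$ is a linear combination of the $\langle V|P_s|V\rangle$, so it is the inverse-channel estimator. For small $b$ we need the following estimate, proved in Appendix~\ref{app:I}.

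\begin{restatable}{lem}{lemI}\label{lem:I}
If $0<b\le1/n$, then
\[
\tfrac12\big(\sqrt{1+\lambda b}-1\big)\le\frac1{I(b)}\le2\sqrt{\lambda b}+4 .
\]
\end{restatable}

We now combine different scales. Given $1\le J\le\eta$, put $J_l=16^lJ$, let $l_*$ be the largest $l$ with $J_l\le\eta$, and set $b_l=1/\Lambda_{J_l}$ for $l\le l_*$. Define
\begin{equation}\label{eq:FJ}
F_J=\sum_{l=0}^{l_*}f_{b_l,p_l},\qquad
p_l=\begin{cases}K_{J_l}-K_{J_{l+1}},&l<l_*,\\ K_{J_l},&l=l_*.\end{cases}
\end{equation}

\begin{lem}\label{lem:FJ}
For $1\le J\le\eta$ and $0\le s\le\eta$,
\[
\E_sF_J=\frac1{(s+1)N_s}\binom{J-1}s\binom{n-J}s,\qquad\|F_J\|_*\le16\,(\eta/J)^{1/4}.
\]
\end{lem}

\begin{proof}
Since $\sum_lp_l=K_J$, the formula for the mean follows from Eq.~\eqref{eq:mean} and Lemma~\ref{lem:poly}(c).

Fix $l$. By Lemma~\ref{lem:poly}(a), $\int K_JK_{J'}W=1/\Lambda_{\max\{J,J'\}}$ for any two indices $J,J'$. Hence $\int p_l^2W\le1/\Lambda_{J_l}=b_l$.

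By Lemma~\ref{lem:poly}(d), $p_l-p_l(0)R=\sum_{i=1}^\eta\theta_iD_i$, where $0\le\theta_i\le\min\{1,\Lambda_i/\Lambda_{J_l}\}$. Only indices $i\le16J_l$ contribute. For $l<l_*$ this is because the two expansions cancel beyond that point, and for $l=l_*$ it is because $\eta<16J_l$. Using $(n+1-2i)/\Lambda_i\le1/i$,
\[
\int\frac{(p_l-p_l(0)R)^2W}z=\sum_i\theta_i^2\,\frac{n+1-2i}{\Lambda_i}
\le\sum_{i\le J_l}\frac{n+1-2i}{\Lambda_{J_l}}+\sum_{J_l<i\le16J_l}\frac1i\le1+\log16<4 .
\]

We have $b_l\le1/n$ and $\lambda b_l\le\eta/J_l$, so Lemma~\ref{lem:I} gives $1/I(b_l)\le6\sqrt{\eta/J_l}$. Also $p_l(0)=0$ for $l<l_*$, and $p_{l_*}(0)=1$. By Eq.~\eqref{eq:second} and the triangle inequality,
\[
\|F_J\|_*\le\sqrt2+\sqrt{48}\sum_{l\ge0}2^{-l}(\eta/J)^{1/4}\le16\,(\eta/J)^{1/4}.\qedhere
\]
\end{proof}

\thmunbiased*
\begin{proof}
Take $F=F_1$. Lemma~\ref{lem:FJ} gives $\E_sF=\delta_{s0}$ and $\|F\|_*^2\le256\sqrt\eta$. By Lemma~\ref{lem:law}, $\E_\rho F=\Tr[\rho P_0]=\Tr[\rho\Pi_\phi]$.
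\end{proof}

Equation~\eqref{eq:single} follows in the same way. For $p=1=K_1$ and $b=1/(nH_\eta)$ we have $\int W/b=H_\eta$ and $\int(1-R)^2W/z\le H_\eta$. Lemma~\ref{lem:I} gives $1/I(b)\le2\sqrt{\eta/H_\eta}+4$, and we substitute these values in Eq.~\eqref{eq:second}.

\thmbiased*
\begin{proof}
If $\eta<32m^2$, take $F^{(m)}=F_1$. This is unbiased, and $\|F_1\|_*\le16\cdot32^{1/4}\sqrt m<39\sqrt m$. So assume $\eta\ge32m^2$, and put
\[
a=\Big\lfloor\frac\eta{32m^2}\Big\rfloor\ge\frac\eta{64m^2},\qquad j_i=a(2i-1)^2\quad(i\ge1),\qquad\nu(j)=j(n-1-j).
\]
Then $j_m\le\eta/8$ and $j_{2m}\le\eta/2$. Since $\nu(j)-\nu(t)=(j-t)(n-1-j-t)$, the numbers $\nu(j_1),\dots,\nu(j_m)$ are distinct. Define
\[
F^{(m)}=\sum_{i=1}^m\ell_iF_{j_i+1},\qquad\ell_i=\prod_{\substack{l\le m\\ l\ne i}}\frac{\nu(j_l)}{\nu(j_l)-\nu(j_i)} .
\]
By Lagrange interpolation, $\sum_i\ell_i\,h(\nu(j_i))=h(0)$ for every polynomial $h$ of degree below $m$.

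\emph{The weights.} The factorisation of $\nu(j_l)-\nu(j_i)$ gives
\[
|\ell_i|=\prod_{\substack{l\le m\\ l\ne i}}\Big|1-\frac{j_i}{j_l}\Big|^{-1}\Big(1-\frac{j_i}{n-1-j_l}\Big)^{-1}.
\]
For $l\le m$ we have $n-1-j_l\ge\eta/2\ge j_{m+l}>j_i$, so the second factor is at most $(1-j_i/j_{m+l})^{-1}$. Every factor $(1-j_i/j_l)^{-1}$ with $l>m$ exceeds one. Therefore
\begin{equation}\label{eq:ell}
|\ell_i|\le\prod_{\substack{l\ge1\\ l\ne i}}\Big|1-\frac{(2i-1)^2}{(2l-1)^2}\Big|^{-1}=\frac4{\pi(2i-1)} .
\end{equation}
The equality comes from differentiating $\cos(\pi x/2)=\prod_{l\ge1}(1-x^2/(2l-1)^2)$ at $x=2i-1$.

\emph{The bias.} By Lemma~\ref{lem:FJ},
\[
\E_sF_{j+1}=\frac1{s+1}\prod_{t=0}^{s-1}\frac{(j-t)(n-1-j-t)}{(\eta-t)(n-\eta-t)}
=\frac1{s+1}\prod_{t=0}^{s-1}\frac{\nu(j)-\nu(t)}{(\eta-t)(n-\eta-t)} .
\]
This is a polynomial of degree $s$ in $\nu(j)$, and its value at zero is $\delta_{s0}$. Hence $\E_sF^{(m)}=\delta_{s0}$ for $s<m$.

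Now let $s\ge m$ and $j\le\eta/8$. The product vanishes if $s>j$. Otherwise each of its factors lies in $[0,1/4]$, because $(j-t)/(\eta-t)\le1/8$ and $n-1-j-t\le n-2t\le2(n-\eta-t)$. Thus $|\E_sF_{j+1}|\le4^{-m}/(m+1)$. Equation~\eqref{eq:ell} gives $\sum_i|\ell_i|\le m+1$, and so $|\E_sF^{(m)}|\le4^{-m}$. By Lemma~\ref{lem:law}, the bias is at most $4^{-m}$ in every state.

\emph{The second moment.} Lemma~\ref{lem:FJ} and Eq.~\eqref{eq:ell} give
\[
\|F^{(m)}\|_*\le\sum_{i=1}^m\frac{64}{\pi(2i-1)}\Big(\frac{64m^2}{(2i-1)^2}\Big)^{1/4}
\le\frac{64\sqrt{8m}}\pi\sum_{i\ge1}(2i-1)^{-3/2}\le116\sqrt m,
\]
since the last sum is at most $1+\int_1^\infty(2x-1)^{-3/2}\dd x=2$.
\end{proof}

\thmcost*
\begin{proof}
Each estimator is a linear combination of $\mco(\sqrt\eta\log(2\eta))$ terms $f_{b,p}$, because extrapolation is used only when $m\le\sqrt\eta$. Forming $A$ costs $\mco(n\eta^2)$ operations, finding the $x_i$ costs $\mco(\eta^3)$, and multiplying out $\chi$ to obtain all the $e_t(r)$ costs $\mco(\eta^2)$. Once the coefficients in Eq.~\eqref{eq:fexplicit} are known, each term takes $\mco(\eta)$ further operations. The total is $\mco(n\eta^2)$.

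These coefficients depend on neither the shadow nor the target. By Lemma~\ref{lem:poly}(c), they are ratios of explicit linear combinations of the moments $M_t=\int z^tW/(z+b)$ with $t\le2\eta$. The moments are given by
\[
M_0=(1-b)^{-n-1}\Big(\log\frac1b-\sum_{l=1}^n\frac{(1-b)^l}l\Big),\qquad M_{t+1}=B(t+1,n-t)-bM_t .
\]
So the precomputation needs $\mathrm{poly}(n)$ arithmetic operations and one logarithm per term.
\end{proof}

\section{A Wronskian identity and the normalisation}\label{app:I}

Here we estimate $I=NQ$ uniformly in $n$ and $\eta$, using the differential equations satisfied by its two factors.

\lemI*
\begin{proof}
The hypergeometric equation for $N$ is
\begin{equation}\label{eq:odeN}
b(1-b)N''+(1+(n-1)b)N'=\lambda N .
\end{equation}
Equivalently, $\mathcal LR=-\lambda R$, where $\mathcal Lg=W^{-1}(z(1+z)Wg')'=z(1+z)g''+(1-(n-1)z)g'$. Direct differentiation gives
\[
\mathcal L\frac1{z+b}=\frac{n+1}{z+b}+\frac{1-(n+3)b}{(z+b)^2}-\frac{2b(1-b)}{(z+b)^3}.
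\]
Integrate this against $RW$ and move $\mathcal L$ onto $R$. The boundary terms vanish, and since $Q(b)=\int RW/(z+b)$ we obtain
\begin{equation}\label{eq:odeQ}
b(1-b)Q''+(1-(n+3)b)Q'=(\lambda+n+1)Q .
\end{equation}

By Eqs.~\eqref{eq:odeN} and~\eqref{eq:odeQ}, the function $b(1-b)(N'Q-NQ')+(n+1)bNQ$ has zero derivative. As $b\to0$ we have $bQ\to0$ by dominated convergence. Also $-bQ'=\int RW\,b/(z+b)^2\to R(0)W(0)=1$, because $RW$ is bounded and continuous and $b/(z+b)^2$ is a probability density concentrating at zero. The function is therefore identically $1$. Dividing by $NQ$,
\begin{equation}\label{eq:wronskian}
\frac1{I(b)}=(1-b)(\mu_1+\mu_2)+(n+1)b,\qquad\mu_1=\frac{bN'}N\ge0,\quad\mu_2=-\frac{bQ'}Q\ge0 .
\end{equation}
From now on $b\le1/n$, so that $b\le1/2$ and $(n+1)b\le3/2$.

\emph{Upper bound.} Under the distribution $N_sb^s/N(b)$, the mean of $s$ is $\mu_1$ and the mean of $s(s-1)$ is $b^2N''/N$. Hence $b^2N''/N\ge\mu_1^2-\mu_1$. Multiplying Eq.~\eqref{eq:odeN} by $b/N$ gives $\lambda b\ge(1-b)\mu_1^2$, and so $(1-b)\mu_1\le\sqrt{\lambda b}$.

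Next, the Cauchy--Schwarz inequality applied to the positive integral in Lemma~\ref{lem:poly}(b) gives $QQ''\ge(Q')^2$. Multiplying Eq.~\eqref{eq:odeQ} by $b/Q$ then gives $(\lambda+n+1)b\ge(1-b)(\mu_2^2-\mu_2)$. Since $\mu_2^2-\mu_2\ge(\mu_2-1)^2$ when $\mu_2\ge1$,
\[
(1-b)\mu_2\le1+\sqrt{(\lambda+n+1)b}\le1+\sqrt{\lambda b}+\sqrt{3/2}.
\]
Substituting in Eq.~\eqref{eq:wronskian} proves the upper bound, as $1+\sqrt{3/2}+3/2<4$.

\emph{Lower bound.} The polynomial $R$ is orthogonal to all lower degrees for a positive weight, so its zeros are real. The zeros of $N$ are then real too, which implies $NN''\le(N')^2$. Equation~\eqref{eq:odeN} now gives $\lambda b\le\mu_1^2+2\mu_1$, that is, $\mu_1\ge\sqrt{1+\lambda b}-1$. By Eq.~\eqref{eq:wronskian}, $1/I(b)\ge\mu_1/2$.
\end{proof}

\section{Lower bounds for arbitrary post-processing}\label{app:lower}

Both parts of Theorem~\ref{thm:lower} come from a pair of states that have different overlaps with the target but similar shadows. We perturb $\rho_b=b^{\hat S}/N(b)$ by moving weight between the even and odd shells.

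\begin{lem}\label{lem:pair}
Let $1/\sqrt2\le k\le\sqrt{\eta/2}$, $b=k^2/\lambda$ and $0<\alpha\le e^{-2k}/2$. There is a state $\rho'$ with
\[
\Tr[(\rho'-\rho_b)\Pi_\phi]\ge2\alpha/9,
\]
whose shadows have density $1+\alpha h$ with respect to those of $\rho_b$, where $\E_{\rho_b}h=0$ and $\E_{\rho_b}h^2\le42/k$.
\end{lem}

\begin{proof}
Since $\lambda\ge\eta n/2$, we have $b\le1/n$. From $N_1=\lambda$ and $N_s\le\lambda^s/(s!)^2$ we get $3/2\le N(b)\le e^{2k}$. Define
\[
X=\frac1b\int_0^b(-z)^{\hat S}\dd z=\sum_s\frac{(-b)^s}{s+1}P_s,\qquad\tau=\Tr X,\qquad\rho'=\rho_b+\alpha(X-\tau\rho_b).
\]
We have $-N(b)\rho_b\le X\le N(b)\rho_b$, and hence $|\tau|\le N(b)$. Thus $\rho'\ge(1-2\alpha N(b))\rho_b\ge0$. As $\Tr\rho'=1$, it is a state. Because $(-1)^s/(s+1)\le1/3$ for $s\ge1$, we have $N(b)-\tau\ge\frac23(N(b)-1)$. It follows that
\[
\Tr[(\rho'-\rho_b)\Pi_\phi]=\alpha\Big(1-\frac\tau{N(b)}\Big)\ge\frac{2\alpha}3\Big(1-\frac1{N(b)}\Big)\ge\frac{2\alpha}9 .
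\]

By Eq.~\eqref{eq:born}, the likelihood ratio of the full record $(u,Z)$ is $1+\alpha h$, where $h=q-\tau$ and $q=\langle V|X|V\rangle/\langle V|\rho_b|V\rangle$. Moreover $\E_{\rho_b}q=\tau$. Let $p\in\mcp$ represent the functional $g\mapsto b^{-1}\int_0^bg$ in the inner product $\ip\cdot\cdot$. By Lemma~\ref{lem:law} and Eq.~\eqref{eq:fexplicit},
\[
q=N(b)\,\frac{\ip p\chi}{\chi(-b)}=I(b)\,f_{b,p}.
\]
Equation~\eqref{eq:isometry} therefore gives $\E_{\rho_b}h^2\le\E_{\rho_b}q^2=I(b)\ip pp$. The number $\ip pp$ is the squared norm of the functional, so the Cauchy--Schwarz inequality yields
\[
\ip pp\le\frac1{b^2}\int_0^b(z+b)(1+z)^{n+1}\dd z\le\frac32\Big(1+\frac1n\Big)^{n+1}\le\frac{81}{16}<6 .
\]
Finally, $(\sqrt{1+k^2}-1)/k$ is increasing in $k$ and exceeds $2/7$ at $k=1/\sqrt2$. Lemma~\ref{lem:I} thus gives $I(b)\le7/k$, which completes the proof.
\end{proof}

\thmlower*
\begin{proof}
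(i) We use the Chapman--Robbins argument~\cite{chapman}. Take $k=\sqrt{\eta/2}$ and any admissible $\alpha$ in Lemma~\ref{lem:pair}. If $f$ is unbiased and has finite variance in $\rho_b$, then
\[
\frac{2\alpha}9\le\E_{\rho'}f-\E_{\rho_b}f=\alpha\,\E_{\rho_b}\big[(f-\E_{\rho_b}f)h\big]\le\alpha\Big(\frac{42}k\Var_{\rho_b}f\Big)^{1/2}.
\]
Hence $\Var_{\rho_b}f\ge4k/(81\cdot42)\ge\sqrt\eta/1300$.

(ii) We use Le Cam's two-point method. Take $k=\min\{\sqrt{\eta/2},\frac14\log(1/\varepsilon)\}$ and $\alpha=10\varepsilon$. Since $\varepsilon\le1/400$, we have $k\ge1/\sqrt2$ and $2\alpha e^{2k}\le20\sqrt\varepsilon\le1$, so Lemma~\ref{lem:pair} applies. The overlaps of $\rho'$ and $\rho_b$ differ by at least $20\varepsilon/9>2\varepsilon$. The procedure therefore distinguishes the two states, with error probability at most $\delta$ on each.

The relative entropy between the laws of a single shadow is
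\[
\E_{\rho_b}[(1+\alpha h)\log(1+\alpha h)]\le\alpha^2\,\E_{\rho_b}h^2\le4200\,\varepsilon^2/k .
\]
Relative entropy is additive over independent shadows, and is unaffected by any internal randomness of the procedure. The Bretagnolle--Huber inequality~\cite{tsybakov} states that the two error probabilities of any test between laws of relative entropy $D$ sum to at least $e^{-D}/2$. Thus $4\delta\ge\exp(-4200\,T\varepsilon^2/k)$, that is,
\[
T\ge\frac k{4200\,\varepsilon^2}\log\frac1{4\delta}.
\]
The claim follows from $k\ge\frac14\min\{\sqrt\eta,\log(1/\varepsilon)\}$ and from $\log(1/(4\delta))\ge\frac13\log(1/\delta)$, which holds for $\delta\le1/8$.
\end{proof}

\end{document}
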